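# Fault Tolerance in Biological Neural Networks: Small Winner-Take-All Networks Need Background Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch, Musco and Parter showed that a stochastic spiking network can select one winner among $n$ inputs in $O(\log n)$ expected rounds using two inhibitory neurons, and in constant time using $\log^{\varepsilon}n$ inhibitors. We ask what happens if an inhibitor dies.

The answer depends on their assumption that neurons almost never fire without stimulation. Under this assumption, converging in time $T$ despite $f$ deaths takes $\Theta(f\log n/\log T)$ inhibitors. With a constant number of inhibitors, the possibility of a single death already forces polynomial time.

Spontaneously firing inhibitors remove this obstacle, with no change of architecture. For every constant $f\ge1$, the optimal expected time with $3f+2$ inhibitors is $\Theta(\log^{f+1}n/(\log\log n)^{2f})$, while $3f+1$ inhibitors require polynomial time. We also give a network with $O(\log n)$ inhibitors that converges in $O(\log n)$ expected rounds after any 99% of them have died. Without spontaneous firing, a network of this size needs polynomial time if it must tolerate the loss of 1%.

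## 1 Introduction

We study how a neural circuit with fixed synaptic weights can continue to break symmetry after losing some of its neurons. A self-stabilizing circuit recovers from any disturbance of its firing state. Cell death is a permanent change to the circuit itself, and we show that recovering from it takes different resources.

### 1.1 Model and Problem Statement

**Model.** We use the *basic networks* of Lynch, Musco and Parter [LMP17]. Each of $n$ inputs excites its own output. The outputs have identical parameters, and each has an excitatory self-loop. They excite $\alpha$ inhibitors, which in turn inhibit all of them. A neuron's firing probability is a sigmoid of its potential.

In [LMP17], biases are assumed to be large enough that an unstimulated neuron fires with polynomially small probability. We call a network *quiet* if its inhibitors satisfy this *no-background noise* assumption. The outputs will always satisfy it.

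**The Fault-Tolerant WTA Problem.** In the winner-take-all (WTA) problem, the network must reach a state in which exactly one output fires, that output's input is firing, and the state persists for polynomially many rounds. It must do so from every initial state.

We require the same after an adversary permanently silences up to $f$ inhibitors. The remaining weights do not change. We write $\mathcal{ET}_f(N)$ for the worst expected convergence time of a network $N$ under such damage.

**Related Work.** For intact networks, [LMP17] obtain expected time $O(\alpha\log^{1/(\alpha-1)}n)$ with $\alpha\ge2$ inhibitors, and $O(\theta)$ with $O(\theta\log^{1/\theta}n)$ inhibitors. They prove a polynomial lower bound for one inhibitor, $\Omega(\log n/\log\log n)$ for two, and $\Omega(\log\log n/\log\alpha)$ in general. A closely related model is developed in [LMP19]. In that model, Senge [Sen26] reports a tight $\Theta(\log n)$ bound for symmetric networks with two auxiliary neurons and long stability times. We know of no earlier bounds for these networks under neuron loss.

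Replication as a defense against faulty neurons goes back to von Neumann [vN56]. More recent work treats failures in feedforward networks [EG17], replicated spiking networks [Lyn24], and compensation for cell death in recurrent networks [BDM16]. The fragility of finely tuned circuits is familiar from neural integrators [Seu96].

Our constructions borrow two known ideas. Using noise to carry a signal across a threshold is the principle of stochastic resonance [WM95]; see [Maa14] for other computational uses of neural noise. Isolating one element of a set by guessing the logarithm of its size is the method of Valiant and Vazirani [VV86].

### 1.2 Our Contribution

**Computational Tradeoffs.** We first determine the cost of fault tolerance in quiet networks.

**Theorem 1 (Quiet networks).** *There are constants $\gamma,T_0>0$ such that, for $T_0\le T\le n^\gamma$ and $1\le f\le n^\gamma$, the least number of inhibitors in a quiet basic network with $\mathcal{ET}_f\le T$ is*
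$$\Theta\left(\frac{f\log n}{\log T}\right).$$
*The lower bound holds even if the inhibitors may inhibit one another arbitrarily.*

Thus one possible death raises the number of inhibitors needed for constant time from $\log^\varepsilon n$ to $\Theta(\log n)$. Our next two theorems allow background noise in the inhibitors.

**Theorem 2 (Few inhibitors).** *Fix $f\ge1$.*

1. *Every basic network with at most $3f+1$ inhibitors has $\mathcal{ET}_f=n^{\Omega(1)}$.*
2. *With $3f+2$ inhibitors, the optimal value of $\mathcal{ET}_f$ is*
$$\Theta\left(\frac{\log^{f+1}n}{(\log\log n)^{2f}}\right).$$
3. *For each fixed integer $m\ge1$, there is a basic network with $(m+2)(f+1)-1$ inhibitors and $\mathcal{ET}_f=O(\log^{(f+1)/m}n)$.*

A network with a constant number of inhibitors can therefore lose fewer than a third of them. Larger networks can lose almost all.

**Theorem 3 (Massive loss).** *For each fixed $\varepsilon\in(0,1)$, there is a basic network with $O(\log n)$ inhibitors that converges in $O(\log n)$ expected rounds whenever at least an $\varepsilon$ fraction of them survive. Any basic network that tolerates the death of half its inhibitors in polylogarithmic expected time has $\Omega(\log n/\log\log n)$ inhibitors.*

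| Deaths | Inhibitors | Quiet networks | With background noise |
|---|---|---|---|
| constant $f\ge1$ | $\le3f+1$ | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ |
| constant $f\ge1$ | $3f+2$ | $n^{\Omega(1)}$ | $\Theta(\log^{f+1}n/(\log\log n)^{2f})$ |
| constant $f\ge1$ | $(m+2)(f+1)-1$ | $n^{\Omega(1)}$ | $O(\log^{(f+1)/m}n)$ |
| fixed fraction in $(0,1)$ | $O(\log n)$ | $n^{\Omega(1)}$ | $O(\log n)$ |

*Table 1: Expected convergence time when inhibitors may die.*

**Upper Bound Techniques.** Identical outputs break symmetry only when excitation and inhibition nearly cancel. A death upsets this balance. We add inhibitors that fire at random and ignore the outputs, so that from time to time they supply the missing inhibition. They must fire often enough to repair a damaged network, yet rarely enough to let an intact one finish. For Theorem 3, we choose the weights so that the subset sums of any dense set of survivors come close to every level of inhibition that might be needed.

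**Lower Bound Techniques.** Keeping a winner stable forces the excitation of an active output to exceed its bias by $\Omega(\log n)$. We show that in a quiet network with convergence time $T$, one particular set of inhibitors must cancel this excess to within $O(\log T)$. This is true both before and after the deaths, so the inhibition must be spread thinly. For noisy networks, we adapt the classification of inhibitors in [LMP17] and find three disjoint classes, of sizes at least $f+1$, $f+1$ and $f$. When equality holds, the weights are constrained enough to determine the running time.

### 1.3 Biological Insights in Our Results

In the networks of [LMP17], randomness is useful in the outputs, while the inhibitors act essentially as deterministic thresholds. Fault tolerance gives the inhibitors' randomness a purpose. If a basic network has a constant number of inhibitors and tolerates $f$ deaths in polylogarithmic time, then at least $f$ of them fire spontaneously at rate $1/\mathrm{polylog}(n)$ or more (Theorem 10). In our $(3f+2)$-inhibitor network these spikes only hinder the intact circuit. Their function becomes visible after a lesion.

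**Road Map:** Section 2 gives the model. Section 3 presents two simple fault-tolerant networks. Section 4 contains the general constructions and the lower bounds. The remaining proofs are in Appendix A.

## 2 Neural Network Model

Throughout, $c>0$ is a fixed constant, $n$ is sufficiently large, and $L=\ln n$. We scale the temperature to one and write $\sigma(x)=1/(1+e^{-x})$. Note that $\sigma(x)\le e^x$, and $\sigma(x-y)\ge e^{-y}\sigma(x)$ for $y\ge0$.

**The Basic WTA Network and its Dynamics.** The input $X\in\{0,1\}^n$ is static, and the initial output configuration $Y^0$ is arbitrary. The *count* $k_t$ is the number of outputs firing in round $t$. Later in that round, inhibitor $z_i$ fires with probability
$$\pi_i(k_t)=\sigma(u_ik_t-b_i),\qquad u_i,b_i\ge0.$$
It has weight $w_i\ge0$, and $w(P)$ denotes the total weight of a set $P$ of inhibitors. The *inhibition* $I_t$ is the total weight of those that fire in round $t$. Output $y_j$ fires in round $t+1$ with probability
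$$\sigma\big(w^{\rm input}x_j+w^{\rm self}y_j^t-I_t-b^{\rm out}\big),$$
where $w^{\rm input},w^{\rm self}>0$. Neurons use independent randomness, so $(Y^t)$ is a Markov chain.

An output is *competing* if its input fires, and *idle* otherwise. It is *active* if it is currently firing. Put $a_0=w^{\rm input}-b^{\rm out}$ and $a_1=a_0+w^{\rm self}$. Under inhibition $I$, an inactive competing output *joins* with probability $q(I)$, and an active one *survives* with probability $p(I)$, where
$$q(I)=\sigma(a_0-I)\le p(I)=\sigma(a_1-I).$$

**Background Noise.** We always assume $b^{\rm out}\ge(c+1)L$. In any round, the probability that some idle output starts to fire is then at most $n^{-c}$. The network is *quiet* if also $b_i\ge cL$ for every $i$. Using another positive constant in this last condition only changes $\gamma$ in Theorem 1.

**The WTA Problem.** An output configuration is *valid* if no idle output fires and the count is $\min(1,\|X\|_1)$. The convergence time $\tau$ is the first round whose output configuration is valid and remains unchanged for the next $\lfloor n^c\rfloor$ rounds. Let $\mathcal{ET}(N)$ be the maximum of $\mathrm E[\tau]$ over $X$ and $Y^0$. Writing $N-D$ for $N$ with the set $D$ of inhibitors removed, define
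$$\mathcal{ET}_f(N)=\max_{|D|\le f}\mathcal{ET}(N-D).$$
Since $Y^0$ is arbitrary, the deaths may also occur during an execution, with time measured from the last one.

**Conventions for Constructions.** Let $H=(2c+2)L$. We specify $a_0<a_1$ and take $b^{\rm out}=w^{\rm self}+H$, so idle outputs always have potential at most $-H$. For an integer $\kappa\ge1$, an inhibitor *with threshold $\kappa$* has $u_i=2(H+\ln\alpha)$ and $b_i=(\kappa-\frac12)u_i$. It is meant to fire exactly when the count is at least $\kappa$.

A *glitch* occurs if a threshold inhibitor fails to behave in this way, an output with potential at most $-H$ fires, or an output with potential at least $H$ stays silent. The probability of a glitch is $O(n^{-2c-1})$ per round. This is negligible in all our estimates of the probability of reaching a valid configuration, so we make those estimates ignoring glitches. In particular, idle outputs are silent after one round, which also handles the input $X=0$.

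**Lemma 4 (Restarts).** *Suppose that, on every input and from every configuration, a valid configuration is reached within $T\ge1$ rounds with probability at least $\rho$. Suppose also that a valid configuration changes with probability at most $n^{-2c}$ per round. Then $\mathcal{ET}=O(T/\rho)$.*

*Proof.* Reaching a valid configuration takes at most $T/\rho$ expected rounds. With probability at most $n^{-c}$ it fails to persist, wasting at most $n^c$ rounds. The number of tries is dominated by a geometric variable, so $\mathcal{ET}$ is finite, and $\mathcal{ET}\le T/\rho+n^{-c}(n^c+\mathcal{ET})$. ∎

We will also use the following fact. If $k$ outputs each have potential $-h$, and $\mu=ke^{-h}$, then
$$\Pr[\text{exactly one fires}]=\mu\cdot\Pr[\text{none fires}]\ge\mu e^{-\mu}.\tag{1}$$

## 3 Warm Up: Two Simple Fault-Tolerant Networks

The two-inhibitor network of [LMP17] has a *stability* inhibitor with threshold 1 and a *convergence* inhibitor with threshold 2. Both have weight $W=\Theta(L)$, and $a_0=0$, $a_1=2W$. When several outputs fire, the inhibition equals $a_1$ and each survives with probability $1/2$. When one fires, it survives and no other output joins.

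Duplicating the two inhibitors does not make this network fault-tolerant. During competition the inhibition is $4W$ before a death and $3W$ after it. If $a_1=4W$, a death freezes the competition. If $a_1=3W$, the intact network silences all competitors at once. There are two ways around this.

**WTA with many weak inhibitors.** We can make each inhibitor so weak that its loss hardly matters. The following network is obtained by subdividing the $O(\log n)$-inhibitor network of [LMP17].

**Theorem 5.** *For $f\ge1$ and $1\le\Delta\le L$, there is a quiet basic network with $O(fL/\Delta)$ inhibitors and $\mathcal{ET}_f=O(e^{2\Delta})$.*

*Proof.* Every inhibitor has weight $w=\Delta/f$, so deaths remove at most $\Delta$ inhibition. Let $r=\lceil(H+2\Delta)/w\rceil$. Use $r$ inhibitors with threshold 1, $r$ with threshold 2, and one with threshold $\lceil e^{iw}\rceil$ for each $1\le i\le\lceil L/w\rceil$. Set $a_0=0$ and $a_1=2rw-2\Delta$.

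At count 1, the inhibition lies in $[H,a_1-H]$, so a winner is stable. At count 0, some competing output joins with probability at least $1/2$. At count $k\ge2$, no output joins and
$$\ln k\le I-a_1\le\ln k+2\Delta.$$
By (1), exactly one output survives with probability at least $e^{-2\Delta-1}$. Apply Lemma 4 with $T=3$. ∎

Taking $\Delta=\frac14\ln T$ gives the upper bound in Theorem 1.

**WTA with five inhibitors.** Return to the duplicated network with $a_1=4W$. Add a fifth inhibitor of weight $W$ that fires with probability $1/L$ in each round, whatever the count.

If the four threshold inhibitors are alive, there is a constant probability that the fifth stays silent for the $O(L)$ rounds of competition. If one of them is dead, the competition is frozen except when the fifth fires. In those rounds the inhibition is exactly $4W$, so the competition finishes in $O(L^2)$ rounds. At count 1 the inhibition is always between $W$ and $3W$, so the winner is stable in either case. The next section gives the formal analysis.

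## 4 WTA with $f\ge1$ Faulty Inhibitors

### 4.1 Upper Bound Networks

**Networks with $f$ spontaneous inhibitors.** Fix $f\ge1$ and let $W=3H$. Given parameters $0\le g\le H/f$ and $0<\nu\le1/(4f)$, the network has:

- $f+1$ stability inhibitors, with threshold 1 and weight $W$;
- $f+1$ convergence inhibitors, with threshold 2 and weight $W$;
- $f$ *spontaneous* inhibitors, with $u_i=0$, firing probability $\nu$ and weight $W-g$;
- possibly some *light* inhibitors, with thresholds at least 2 and total weight at most $H$.

Set $a_0=0$ and $a_1=(2f+2)W-fg$.

Fix a set of at most $f$ deaths, $j$ of them among the stability and convergence inhibitors. Let $\ell(k)$ be the total weight of the live light inhibitors with threshold at most $k$. A *step* from count $k\ge2$ keeps each active output independently with probability
$$\sigma\big(-(f-j)g-\ell(k)\big).$$

**Lemma 6.** *Suppose that from every count in $[2,n]$, repeated steps reach count 1 within $s$ steps with probability at least $\rho$. Suppose that $s$, $1/\rho$, $1/\nu$ and $e^{\nu s}$ are at most polylogarithmic in $n$. Then the damaged network has*
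$$\mathcal{ET}=O\big(s\,\nu^{-j}\rho^{-1}e^{4f\nu s}\big).$$
*If $j=f$, the last factor can be omitted.*

*Proof.* Some stability inhibitor is alive, so no output joins at a positive count. At count 1, the inhibition is at most $(f+1)W+f(W-g)=a_1-W$, so a winner is stable. At count 0, no inhibitor fires with probability at least $3/4$, and then some competing output joins with probability at least $1/2$.

Suppose that the count is $k\ge2$ and that $r$ spontaneous inhibitors fire. Then
$$I-a_1=(r-j)W+(f-r)g+\ell(k).$$
If $r<j$, this is at most $-H$ and nothing changes; call the round a *pause*. If $r=j$, the round performs a step. If $r>j$, call it an *overshoot*. The values of $r$ in different rounds are independent and identically distributed.

Let $d$ be the number of live spontaneous inhibitors. At most $f-j$ have died, so $j\le d\le f$. Hence
$$\Pr[r=j]\ge\tfrac12\binom dj\nu^j,\qquad \Pr[r>j]\le\binom d{j+1}\nu^{j+1}\le2f\nu\Pr[r=j].$$
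The first $s$ rounds that are not pauses are therefore all steps with probability at least $(1-2f\nu)^s\ge e^{-4f\nu s}$. If $j=f$, this probability is 1. Independently, these rounds occur within time $4s\nu^{-j}$ with probability at least $1/2$, by Markov's inequality. Lemma 4 completes the proof. ∎

*Proof of the upper bound in Theorem 2(2).* Use no light inhibitors, and set
$$g=\frac{\ln L}{4f},\qquad s_0=\lceil L/g\rceil,\qquad \nu=\frac{\ln L}{16fs_0}=\Theta\left(\frac{\ln^2L}{L}\right).$$
In a step, each active output has potential $-h$, where $h=(f-j)g$. By (1), when the count first drops below 2, it equals 1 with conditional probability at least $2e^{-h}/(1+2e^{-h})\ge\frac23e^{-h}$.

If $j=f$, then $h=0$. After $\lceil\log_2n\rceil$ steps the expected number of survivors is at most 1, so the count has dropped below 2 with probability at least $1/2$. Lemma 6 with $\rho=1/3$ gives time $O(L\nu^{-f})=O(L^{f+1}/\ln^{2f}L)$.

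If $j<f$, then $g\le h\le\frac14\ln L$. The same reasoning applies with $s=s_0$ and $\rho=\frac13L^{-1/4}$. Since $e^{4f\nu s_0}=L^{1/4}$, the time is $O(s_0\nu^{-(f-1)}L^{1/2})=O(L^{f+1/2})$. ∎

Theorem 2(3) uses light inhibitors to shorten the competition. Its proof is in Appendix A.1.

**Tolerating the loss of almost all inhibitors.** If most inhibitors may die, the adversary can remove any class that has a special role. In our second construction, all inhibitors respond to the count in the same way and differ only in weight. The weights are chosen using the following lemma, proved in Appendix A.2.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is a constant $B>0$ such that the following holds for large $\alpha$. Let $\Lambda\subseteq\{\alpha+1,\dots,2\alpha\}$ have at least $\varepsilon\alpha$ elements, and select each independently with probability $1/\alpha$. For every real $t\in[B\alpha,(B+1)\alpha]$, the sum of the selected elements is within $B+2$ of $t$ with probability $\Omega_\varepsilon(1/\alpha)$.*

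*Proof of the upper bound in Theorem 3.* Let $\alpha=\lceil C_0L\rceil$, for a large constant $C_0\ge1$ depending on $\varepsilon$ and $c$, and let $w_i=\alpha+i$. Give all inhibitors the same $u_i$ and $b_i$, chosen so that
$$\pi(0)=1/\alpha,\qquad \pi(1)=\varepsilon/16.$$
The odds $\pi(k)/(1-\pi(k))$ form a geometric progression, so $\pi(k)=1-O(1/\alpha)$ for $k\ge2$. Set $a_0=B\alpha$ and $a_1=\varepsilon\alpha^2/3$.

Suppose that at least $\varepsilon\alpha$ inhibitors are alive. By Chernoff bounds, each of the following fails with probability $e^{-\Omega(\varepsilon^2\alpha)}\le n^{-2c-1}$.

- At count 1, between $\varepsilon^2\alpha/32$ and $\varepsilon\alpha/8$ inhibitors fire. The inhibition then lies in $[\varepsilon^2\alpha^2/32,\varepsilon\alpha^2/4]\subseteq[a_0+H,a_1-H]$, so a winner is stable.
- At count at least 2, at least $\varepsilon\alpha/2$ inhibitors fire. The inhibition then exceeds $a_1+H$, so the next count is 0.

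Now let the count be 0, with $K\ge1$ competing outputs. Apply Lemma 7 to the live weights with $t=a_0+\ln K$. With probability $\Omega(1/\alpha)$, every competing output has potential $-\ln K\pm O(1)$. By (1), exactly one of them then fires with constant probability. Lemma 4 with $T=3$ gives expected time $O(\alpha)=O(\log n)$. ∎

### 4.2 Lower Bound: Quiet Networks

Call a network *$T$-fast* if $\Pr[\tau\le T]\ge1/2$ for every input and initial configuration. By Markov's inequality, $\mathcal{ET}\le T/2$ implies this. From now on $T$ is an integer with $2\le T\le n^\gamma$, where $\gamma=\min(c,1)/10$.

In this subsection we also allow *lateral inhibition*: an inhibitor that fires may lower the potentials of any inhibitors in the next round.

**(1) Constraints on any fast network.** The following are quantitative versions of observations in [LMP17].

**Lemma 8.** *Every $T$-fast network satisfies the following.*

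1. *$q(0)\ge1/(2T)$.*
2. *$a_1\ge cL-\ln(8T)$.*
3. *If $F$ is a set of inhibitors with $\sum_{i\notin F}\pi_i(2)\le1/(8T)$, then $1-p(w(F))\ge1/(8T)$.*
4. *Suppose there is no lateral inhibition. On the all-ones input, a valid configuration changes with probability at most $n^{-c/2}$ per round. On any input, at any positive count, the probability that some output joins is at most $n^{-c/2}$.*

*Proof.* (1) Start from silence with one competing output. It fires within $T$ rounds with probability at most $Tq(0)$.

(2) Use the all-ones input. If a valid configuration always changed with conditional probability at least $n^{-c/2}$, we would have
$$\Pr[\tau\le T]\le(T+1)(1-n^{-c/2})^{\lfloor n^c\rfloor}<1/2.\tag{2}$$
So for some $I$, both $q(I)$ and $1-p(I)$ are below $n^{-c/2}$. This gives $a_1-a_0\ge cL-\ln4$. Part 1 gives $a_0\ge-\ln(2T)$.

(3) Use two competing outputs, and start with exactly these two active. In each round, this configuration changes with probability at most
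$$\frac1{8T}+2\big(1-p(w(F))\big)+n^{-c}.$$
This must be at least $1/(2T)$.

(4) On the all-ones input, all valid configurations have the same probability of changing, so the first claim follows from (2). At any positive count, the inhibition stochastically dominates that at count 1, and at most $n-1$ outputs can join. This gives the second claim. ∎

**(2) Excitation and inhibition must balance.**

**Lemma 9 (Balance).** *Consider a $T$-fast network with at most $\alpha$ inhibitors, all with bias at least $2\ln(32\alpha T)$. Let $F=\{i:4u_i\ge b_i\}$. Then*
$$a_1-\ln(8T)\le w(F)\le a_1+O(\ln T).$$

*Proof.* Every $i\notin F$ has $\pi_i(2)\le e^{-b_i/2}\le1/(32\alpha T)$. Lemma 8(3) now gives the lower bound, since $1-p(I)\le e^{I-a_1}$.

For the upper bound, start from silence with $K=\lceil16\ln(8T)/q(0)\rceil$ competing outputs. By Lemma 8(1), $K=O(T\ln T)$, so $K\le n$. Consider the following oscillation, which never reaches a valid configuration:

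- in even rounds, no output or inhibitor fires;
- in odd rounds, at least six competing outputs fire, no idle output fires, and all of $F$ fires.

We bound the probability of a first departure from it in a given round. An idle output fires with probability at most $n^{-c}$. In an odd round, the number of active competing outputs is binomial with mean at least $16\ln(8T)$, so it is below six with probability at most $(8T)^{-2}$. If it is at least six, each $i\in F$ has potential at least $b_i/2$. Lateral inhibition plays no part here, because no inhibitor fired in the preceding round. In an even round, some competing output fires with probability at most $Kp(w(F))$. If no output fires, each inhibitor has potential at most $-b_i$. In either kind of round, the inhibitors thus depart from the oscillation with probability at most $1/(32T)$.

Since the network is $T$-fast,
$$\frac12\le2T\left(n^{-c}+\frac1{64T^2}+\frac1{32T}+Kp(w(F))\right).$$
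Hence $p(w(F))\ge1/(8TK)$, and so $w(F)\le a_1+\ln(8TK)$. ∎

**Theorem 10.** *Let $N$ have $\alpha\ge f$ inhibitors, possibly with lateral inhibition, and suppose $\mathcal{ET}_f(N)\le T/2$. If only $f'<f$ inhibitors have bias below $2\ln(32\alpha T)$, then*
$$\alpha=\Omega\left(\frac{(f-f')\log n}{\log T}\right).$$

*Proof.* Remove the $f'$ exceptional inhibitors, and define $F$ as in Lemma 9 for the remaining network. By Lemmas 8(2) and 9, $w(F)\ge cL-2\ln(8T)\ge cL/2$.

Let $D$ consist of the $f-f'$ heaviest members of $F$, or all of $F$ if it has fewer. Then $w(D)\ge(f-f')cL/(2\alpha)$. The network is still $T$-fast after $D$ is removed. Lemma 9 therefore places both $w(F)$ and $w(F)-w(D)$ within $O(\ln T)$ of $a_1$, so $w(D)=O(\ln T)$. ∎

*Proof of the lower bound in Theorem 1.* We may assume $\alpha\le fL$. We also have $\alpha>f$, since by Lemma 8(2) and (3) a network with no inhibitors is not $T$-fast. For $f,T\le n^\gamma$ we have $2\ln(32\alpha T)\le cL$, so Theorem 10 applies to a quiet network with $f'=0$. Halving $\gamma$ absorbs the factor of two in the time. ∎

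### 4.3 Lower Bound: Networks with Background Noise

We return to basic networks and allow arbitrary biases $b_i\ge0$. Assume that $\mathcal{ET}_f(N)\le T/2$, and put $\eta=T^{-2}$.

**(1) Inhibitor classification.** Define the *stability* and *convergence* classes
$$S=\{i:\pi_i(1)\ge1-\eta\},\qquad C=\{i:\pi_i(1)\le\eta^3\text{ and }\pi_i(2)\ge\eta\}.$$
They are disjoint. Let $G=S\cup C$, and let $R$ contain the other inhibitors. Call an inhibitor *heavy* if its weight is at least $cL/(4\alpha)$.

**Lemma 11.** *If $T\ge8\alpha$ and $T^{8\alpha}\le n^{c/4}$, then $S$ has at least $f+1$ heavy members, and $|C|\ge f+1$.*

*Proof.* Suppose $S$ has at most $f$ heavy members, and remove them. At count 1, all inhibitors outside $S$ are silent with probability at least $\eta^\alpha$. The inhibition is then at most $cL/4$. By Lemma 8(1), a given inactive competing output joins with probability at least
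$$\eta^\alpha\, n^{-c/4}/(2T)>n^{-c/2}.$$
This contradicts Lemma 8(4).

Suppose instead that $|C|\le f$, and remove $C$. Let $F$ contain the live inhibitors with $\pi_i(2)\ge\eta$. Since $\alpha\eta\le1/(8T)$, Lemma 8(3) applies to $F$. Every $i\in F$ has $\pi_i(1)>\eta^3$, so a winner stops firing with probability at least $\eta^{3\alpha}/(8T)>n^{-c/2}$. This again contradicts Lemma 8(4). ∎

*Proof of the lower bound in Theorem 3.* We may assume $\alpha\le L$, and choose a polylogarithmic $T\ge\max(8\alpha,2\mathcal{ET}_f)$. Since $\alpha\le2f+1$, Lemma 11 forces $T^{8\alpha}>n^{c/4}$. Thus $\alpha=\Omega(L/\ln L)$. ∎

For the rest of this section, $f\ge1$ and $\alpha\le3f+2$ are constants. Set
$$T=\lceil\max(2\mathcal{ET}_f(N),L)\rceil,\qquad\lambda=\ln T.$$
We assume $T\le n^{\gamma'}$ for a sufficiently small constant $\gamma'=\gamma'(c,f)>0$, since otherwise both lower bounds of Theorem 2 hold. In particular, Lemma 11 applies.

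Every member of $G$ is nearly certain to fire once the count reaches four:
$$\pi_i(k)\ge1-\eta\qquad\text{for }i\in G,\ k\ge4.\tag{3}$$
For $S$ this is immediate. For $i\in C$, the potential is at most $\ln(2\eta^3)$ at count 1 and at least $\ln\eta$ at count 2. By linearity it is at least $3\ln(1/\eta)-\ln4\ge\ln(1/\eta)$ at count 4.

**(2) The remaining inhibitors must restore the balance.** Let $A=3(2^\alpha+1)$. The following observation gives inputs on which a silent network is unlikely to jump directly to a small positive count.

**Observation 12.** *For every integer $M\ge2$, there is a positive integer $K\le M^A$ such that $Kq(w(P))\notin[1/M,M]$ for every set $P$ of inhibitors.*

*Proof.* Each $P$ excludes at most one of the $2^\alpha+1$ candidates $M^3,M^6,\dots,M^A$. ∎

**Lemma 13 (Noisy balance).** *For every set $D$ of at most $f$ inhibitors, there is a set $P\subseteq R\setminus D$ with*
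$$|w(G\setminus D)+w(P)-a_1|\le(2A+2)\lambda.$$

*Proof.* Suppose not. Take $K\le T^{2A}\le n$ from Observation 12 with $M=T^2$, and run $N-D$ from silence with $K$ competing outputs. With probability $1-o(1)$, no idle output fires in the first $T$ rounds.

After a round with count 0, conditioned on the inhibitors that fired, the number of active competing outputs is binomial with mean below $T^{-2}$ or above $T^2$. It lies in $\{1,2,3\}$ with probability $O(T^{-2})$.

At count at least 4, all of $G\setminus D$ fires except with probability $\alpha\eta$, by (3). The inhibition then differs from $a_1$ by more than $(2A+2)\lambda$. Except with probability $KT^{-2A-2}\le T^{-2}$, either all active outputs survive or no competing output fires.

Thus, with probability $1-o(1)$, the count avoids $\{1,2,3\}$ for $T$ rounds. This is impossible in a $T$-fast network. ∎

*Proof of Theorem 2(1).* Suppose $|R|\le f-1$, and let $v$ be a heavy member of $S$. Apply Lemma 13 with $D=R$ and with $D=R\cup\{v\}$. In both cases $P$ is empty, so $w_v\le(4A+4)\lambda$. For small $\gamma'$ this contradicts $w_v\ge cL/(4\alpha)$. Hence $|R|\ge f$, and Lemma 11 gives $\alpha\ge3f+2$. ∎

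**(3) Networks with exactly $3f+2$ inhibitors.** Now $|R|=f$. We may assume $T\le L^{f+1}$, so $\lambda=\Theta(\ln L)$. Lemma 13 with $D=R$ gives
$$w(G)=a_1\pm O(\lambda).\tag{4}$$
Next, take a heavy $v\in S$ and any $i\in R$, and apply the lemma with $D=(R\setminus\{i\})\cup\{v\}$. By (4), $P$ cannot be empty, so $w_i=w_v\pm O(\lambda)$. Consequently, for some $W\ge cL/(4\alpha)$,
$$\text{all members of $R$ and all heavy members of $S$ have weight }W\pm O(\lambda).\tag{5}$$

So, as in our construction, a spike from $R$ silences a competition in the intact network, while a damaged network depends on such spikes. Fix a constant $\beta>0$ so small that $K_0=\lceil n^\beta\rceil$ satisfies $K_0^{2A}\le\min(n,e^{W/2})$. Call a round *full* if all of $R$ fires. Appendix A.3 proves the next two lemmas.

**Lemma 14 ($R$ fires rarely).** *Every $i\in R$ has $\pi_i(K_0)=O(\lambda^2/L)$.*

**Lemma 15 ($R$ is needed often).** *Remove $f$ heavy members of $S$. For some input and initial configuration, with probability at least $1/4$, the first $T$ rounds include $\Omega(L)$ full rounds with count at most $K_0$.*

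*Proof of the lower bound in Theorem 2(2).* By Lemma 14, a round with count at most $K_0$ is full with probability $O((\lambda^2/L)^f)$. Taking expectations in Lemma 15 gives $T(\lambda^2/L)^f=\Omega(L)$. Hence $T=\Omega(L^{f+1}/\ln^{2f}L)$. This exceeds $\lceil L\rceil$, so the same bound holds for $\mathcal{ET}_f(N)$. ∎

## 5 Discussion

We have determined the cost of fault tolerance in quiet basic networks, and the optimal time for the smallest fault-tolerant noisy ones. For constant $\alpha>3f+2$, we do not know the optimal exponent of $\log n$. We also do not know whether the logarithmic time in Theorem 3 can be improved.

Our lower bounds concern identical outputs and inhibitors whose only excitation comes from those outputs. With excitatory auxiliary neurons and richer wiring, a circuit might detect a death and activate a spare. It would be interesting to compare the cost of this with the cost of noise. Synaptic plasticity offers another route: a damaged network could rely on spontaneous spikes at first, and recover its original speed as the surviving weights adapt.

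## References

- [BDM16] D. G. T. Barrett, S. Denève and C. K. Machens. Optimal compensation for neuron loss. *eLife* 5, 2016.
- [EG17] E. M. El Mhamdi and R. Guerraoui. When neurons fail. *IPDPS*, 2017.
- [LMP17] N. Lynch, C. Musco and M. Parter. Computational tradeoffs in biological neural networks: Self-stabilizing winner-take-all networks. *ITCS*, 2017. arXiv:1610.02084.
- [LMP19] N. Lynch, C. Musco and M. Parter. Winner-take-all computation in spiking neural networks. arXiv:1904.12591, 2019.
- [Lyn24] N. Lynch. Abstraction in neural networks. Preprint, 2024.
- [Maa14] W. Maass. Noise as a resource for computation and learning in networks of spiking neurons. *Proceedings of the IEEE* 102, 2014.
- [Sen26] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.39.7, 2026.
- [Seu96] H. S. Seung. How the brain keeps the eyes still. *PNAS* 93, 1996.
- [vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
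- [VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
- [WM95] K. Wiesenfeld and F. Moss. Stochastic resonance and the benefits of noise: From ice ages to crayfish and SQUIDs. *Nature* 373, 1995.

## A Missing Proofs and Auxiliary Claims

### A.1 Faster Networks with Light Inhibitors

*Proof of Theorem 2(3).* We use the density classes of [LMP17], with $f+1$ inhibitors for each class. Let $g=0$ and $\theta=L^{1/m}$. For $1\le i<m$, add $f+1$ light inhibitors with weight $\theta^i$ and threshold
$$\kappa_i=\lceil e^{4(f+1)\theta^i}\rceil.$$
Put $\kappa_m=n+1$. The light inhibitors have total weight $o(L)$, and the network has $(m+2)(f+1)-1$ inhibitors in all.

Suppose $\kappa_i\le k<\kappa_{i+1}$, where $1\le i<m$. Some light inhibitor of weight $\theta^i$ is alive, so
$$\theta^i\le\ell(k)\le2(f+1)\theta^i\le\tfrac12\ln k.$$
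The expected count after a step lies between $\sqrt k/2$ and $ke^{-\theta^i}$. By Chernoff bounds, the new count lies in $[2,2ke^{-\theta^i}]$ except with probability $e^{-\Omega(\sqrt{\kappa_1})}$. Since $\ln\kappa_{i+1}=O(\theta^{i+1})$, each class is left within $O(\theta)$ steps. With probability $1-o(1)$, the count therefore enters $[2,\kappa_1)$ within $O(\theta)$ steps.

In that range, each step keeps an output with probability $1/2$. As in the proof of Theorem 2(2), count 1 is reached within $\lceil\log_2\kappa_1\rceil=O(\theta)$ further steps with probability at least $1/3$. Apply Lemma 6 with $s=\Theta(\theta)$, $\rho=1/4$ and $\nu=1/s$. The expected time is $O(\theta^{f+1})$. ∎

### A.2 Subset Sums of the Surviving Weights

We need the classical local limit theorem in a uniform form, and include the standard Fourier argument.

**Claim 16.** *Let $\psi\le1/\varepsilon$ be a probability density on $[1,2]$. As $r\to\infty$, the density of the standardized sum of $r$ independent samples from $\psi$ converges to the standard normal density, uniformly in its argument and in $\psi$.*

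*Proof.* The variance $v$ of $\psi$ lies in $[\varepsilon^2/12,1]$. For $\xi\ne0$, put $\delta=\frac\varepsilon{10}\min(|\xi|,1)$. For any phase $\phi$, the set of $x\in[1,2]$ for which $\xi x+\phi$ is within $\delta$ of $2\pi\mathbb Z$ has length at most
$$\left(\frac{|\xi|}{2\pi}+2\right)\frac{2\delta}{|\xi|}\le\frac\varepsilon2.$$
It thus carries at most half the mass of $\psi$. So the characteristic function satisfies
$$|\hat\psi(\xi)|\le\frac{1+\cos\delta}2\le e^{-\omega\min(\xi^2,1)},\qquad\omega=\varepsilon^2/400.$$
Plancherel's identity gives $\int|\hat\psi|^2\le2\pi/\varepsilon$.

Take any sequence of such densities, one for each $r$, and let $\chi_r$ be the characteristic function of the standardized sum. By Lyapunov's theorem, $\chi_r(y)\to e^{-y^2/2}$ pointwise. On $|y|\le\sqrt{vr}$ we have $|\chi_r(y)|\le e^{-\omega y^2}$. The integral of $|\chi_r|$ outside this range is at most $\sqrt r\,e^{-\omega(r-2)}\cdot2\pi/\varepsilon=o(1)$. Hence the convergence holds in $L^1$, and Fourier inversion proves the claim. ∎

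*Proof of Lemma 7.* Let $\psi$ be the density of $(w-U)/\alpha$, where $w$ is uniform in $\Lambda$ and $U$ is independently uniform in $[0,1]$. It is supported on $[1,2]$ and bounded by $1/\varepsilon$. Let $\mu$ be its mean, and put $x=t/\alpha$ and $r=\lfloor x/\mu\rfloor$. Then $B/2-1\le r\le B+1$ and $|x-r\mu|\le2$.

Choose $B$ large in terms of $\varepsilon$. By Claim 16, the $r$-fold convolution of $\psi$ is at least some $\rho=\rho(\varepsilon)>0$ throughout $[x-1,x+1]$. It therefore gives mass at least $2\rho/\alpha$ to $[x-1/\alpha,x+1/\alpha]$. So at least $2\rho|\Lambda|^r/\alpha$ ordered $r$-tuples from $\Lambda$ have sum within $r+1$ of $t$.

At most $\binom r2(r+2)|\Lambda|^{r-2}$ of these tuples contain a repetition. Indeed, after choosing two equal positions and all the other entries, at most $r+2$ choices remain for the repeated entry. For large $\alpha$, this leaves at least $\rho|\Lambda|^r/(\alpha\,r!)$ subsets of size $r$ with sum within $r+1\le B+2$ of $t$. Each is exactly the selected set with probability at least $\alpha^{-r}/4$. The total probability is at least $\rho\varepsilon^r/(4\alpha\,r!)$. ∎

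### A.3 Networks with Exactly $3f+2$ Inhibitors

Recall that $T$ is polylogarithmic here. An event with probability $O(T^{-2})$ or $n^{-\Omega(1)}$ per round occurs in the first $T$ rounds with probability $o(1)$.

*Proof of Lemma 14.* Take $K\le K_0^{2A}$ from Observation 12 with $M=K_0^2$. Run the intact network from silence with $K$ competing outputs. With probability $1-o(1)$, no idle output fires and the following hold throughout the first $T$ rounds.

- Count 0 is followed by count 0 or by a count of at least $K_0^2/2$. This follows from the choice of $K$, using Markov's inequality and a Chernoff bound.
- If the count is at least 4 and some member of $R$ fires, the next count is 0. Indeed, by (3), (4) and (5) the inhibition is at least $a_1+W-O(\lambda)$, and $Ke^{-W+O(\lambda)}=n^{-\Omega(1)}$.
- If the count is $k\ge K_0$ and no member of $R$ fires, the next count is at least $ke^{-O(\lambda)}$. This follows from (4) and a Chernoff bound.

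To reach count 1, the execution must then descend from a count of at least $K_0^2/2$ to a count below $K_0$ without returning to 0. This takes at least $s=\Omega(L/\lambda)$ consecutive rounds in which the count is at least $K_0$ and all of $R$ is silent. For each $i\in R$, a union bound over the starting round gives
$$\tfrac12-o(1)\le T\big(1-\pi_i(K_0)\big)^s.$$
Hence $\pi_i(K_0)\le\ln(4T)/s=O(\lambda^2/L)$. ∎

*Proof of Lemma 15.* By (4) and (5), the live inhibitors have total weight $I^*=a_1\pm O(\lambda)$. Write $p(I^*)=e^{-h}$, so that $0<h=O(\lambda)$. In a round that is not full, the inhibition is at most $a_1-W+O(\lambda)$.

We use $K\le K_0$ competing outputs and start with no idle output active. By (3) and Lemma 8(4), with probability $1-o(1)$ the execution agrees with the following process until round $T$ or until the count first enters $\{1,2,3\}$.

- At count 0, if the set $P$ of inhibitors fires, the next count is $\mathrm{Bin}(K,q_P)$, where $q_P=q(w(P))$.
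- At count at least 4, a full round keeps each active output independently with probability $e^{-h}$. Other rounds change nothing.

The network is $T$-fast. It therefore suffices to choose $K$ and the initial configuration so that, with probability at least $7/8-o(1)$, this process does not enter $\{1,2,3\}$ by round $T$ without first having $\Omega(L)$ full rounds. Let $\zeta=2^{-\alpha-3}$, and let $h_0\ge1$ be a sufficiently large constant depending on $\alpha$.

**Case 1: $h\le h_0$.** Start with all $K=K_0$ competing outputs active. After $\lfloor\ln K_0/(2h_0)\rfloor=\Omega(L)$ full rounds, the count is binomial with mean at least $\sqrt{K_0}$. It is still at least 4 with probability $1-o(1)$.

**Case 2: $h>h_0$.** We choose $K$ so that the count is likely to skip over $\{1,2,3\}$. Draw $x$ uniformly from $[0,\ln K_0]$. For a fixed $P$, each of the conditions
$$|x+\ln q_P|\ge\zeta\ln K_0,\qquad \operatorname{dist}(x+\ln q_P,\,h\mathbb Z)\ge\zeta h$$
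fails with probability at most $2\zeta+o(1)$. For the second condition we use $h=o(\ln K_0)$. Since $2^\alpha\cdot4\zeta=1/2$, some $x$ satisfies both conditions for every $P$. Take $K=\lfloor e^x\rfloor$, so $|\ln K-x|\le1$, and start from silence.

Put $K_1=K_0^\zeta/e$. For every $P$, the mean $Kq_P$ is at most $1/K_1$ or at least $K_1$. At count 0, a set of the first kind leaves the count at 0 except with probability $n^{-\Omega(1)}$. Say that a set of the second kind begins an *attempt*.

After $r$ further full rounds, the attempt's count is binomial with mean $\mu_r=Kq_Pe^{-rh}$. By the inequalities of Markov and Chebyshev, it lies in $\{1,2,3\}$ with probability $O(\min(\mu_r,1/\mu_r))$. The $\mu_r$ form a geometric progression with ratio $e^{-h}\le1/e$, and $|\ln\mu_r|\ge\zeta h-1$ for every $r\ge0$. Summing over $r$, an attempt enters $\{1,2,3\}$ with probability $O(e^{-\zeta h})$.

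By a Chernoff bound, except with probability $n^{-\Omega(1)}$, an attempt takes more than $\ln K_1/(2h)$ full rounds to return to count 0. So, with probability $1-o(1)$, at most $h+1$ attempts begin before $\frac12\ln K_1=\Omega(L)$ full rounds have occurred. The probability that one of the first $h+1$ attempts enters $\{1,2,3\}$ is $O((h+1)e^{-\zeta h})$, which is at most $1/8$ by the choice of $h_0$. ∎
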